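# Optimal regret of the Bayesian adversarial multi-node bandit for smart grid protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian adversarial multi-node bandit, an operator probes one of $N$ grid nodes in each of $T$ rounds. Attack rates are unknown, and attack costs change adversarially with normalized total variation at most $V$. Xu, Liu, Mo and Dong (2021) stated a Bayesian sup regret bound of order $(V\ln N)^{1/3}T^{2/3}$. This paper shows that the optimal order is $V+\sqrt{NT}$ for all $T\ge N\ge2$ and $0\le V\le T$. It is attained by a deterministic algorithm that knows neither $V$ nor the prior. When $\sqrt T\ll V\ll T$, the algorithm also attains the exact optimal constant, which is the expected average of the two largest normalized attack means. For a wide range of budgets, the second-order term is determined within universal constants for every gamma prior. The lower bounds also show that no policy can have the previously stated logarithmic dependence on $N$.

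## 1 Introduction

A smart grid has many points of entry for a cyber attack and few teams to watch them. The value of protecting a node depends on how often it is attacked and on what an outage there would cost. The operator learns these two quantities in different ways. Attack rates are stable, but they can be learned only by probing. Outage costs move with load and generation, but a power flow computation provides them for every node.

Building on Smith and Paté-Cornell (2018), Xu et al. (2021) described this situation by a Bayesian adversarial multi-node bandit (MNB). Their main theorem states that the Bayesian sup regret of their Thompson-Hedge algorithm, tuned with the variation budget $V$, is at most

$$
(8+2\sqrt2)\,(V\ln N)^{1/3}\,T^{2/3}. \tag{1}
$$

They regarded the order $V^{1/3}T^{2/3}$ as optimal in view of the lower bound of Besbes et al. (2019). That lower bound, like the recent variance-dependent one of Zhang (2026), relies on changes that remain hidden at unplayed arms. In the MNB all past costs are visible, so it does not apply.

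Two lines of research are closer to the MNB. With full and noiseless feedback, playing the best action of the previous round has dynamic regret of the optimal order $V$ (Campolongo and Orabona, 2021). When multipliers are announced before each decision, they can be combined with upper confidence bounds on the unknown means. This is done for sleeping bandits by Kleinberg et al. (2010) and for pay-per-click auctions by Feng et al. (2024). A routine combination of these ideas gives $O(V+\sqrt{NT\ln T})$ for the MNB. It leaves open the logarithm, the price of a unit of variation, the role of the prior, and the lower bound under a fixed gamma prior.

The algorithm of this paper uses both ideas. It also follows the MOSS policy (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9) in switching off the exploration bonus of a well-sampled node. Variance-dependent exploration goes back at least to Audibert et al. (2009), and Saha and Kveton (2023) study it for stationary Bayesian bandits.

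The contributions are the following.

1. An algorithm that uses neither $V$ nor the prior has Bayesian sup regret at most $\bar\kappa V+22\bar\sigma\sqrt T+49N^{4/7}T^{3/7}$, which is at most $V+60\sqrt{NT}$. Here $\bar\kappa$ and $\bar\sigma$ are explicit functionals of the prior (Theorem 1).
2. For every gamma prior, the coefficient $\bar\kappa$ is exactly optimal and the term $\bar\sigma\sqrt T$ is optimal within a universal factor, in the budget ranges of Corollary 1 (Theorem 2).
3. A lower bound of order $V+\sqrt{NT}$ holds for all $T\ge N\ge2$ and $0\le V\le T$ (Theorem 3). In particular, (1) is false for large networks.

Section 2 sets up the model. Section 3 presents the algorithm and its upper bound, and Section 4 proves the lower bounds. Section 5 discusses the budgets observed in grid data, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem formulation

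The model is that of Xu et al. (2021). There are $N\ge2$ nodes and a truncation level $m\ge1$. The number of attacks on node $i$ at time $t$ is $K_{i,t}=\min\{Z_{i,t},m\}$. Given $\lambda=(\lambda_1,\dots,\lambda_N)$, the $Z_{i,t}$ are independent Poisson variables with means $\lambda_i>0$. Under the prior $\mathcal F$, the rates are independent with $\lambda_i\sim\mathrm{Gamma}(\alpha_i,\beta_i)$. An attack on node $i$ at time $t$ costs $c_{i,t}\in[0,1/m]$. The cost sequence is fixed in advance and may depend on $\lambda$.

> **Problem protocol.** For $t=1,\dots,T$:
>
> 1. Using past observations and possibly randomization, the operator selects a node $i_t$.
> 2. The operator sees $K_{i_t,t}$ and gains $K_{i_t,t}\,c_{i_t,t}$.
> 3. The operator sees $c_{1,t},\dots,c_{N,t}$.

The set $\mathbb C_T$ contains the cost sequences with $\sum_{t=2}^T\max_i|c_{i,t}-c_{i,t-1}|\le\mathcal V_T$. With $\mu_i=\mathbf E(K_{i,t}\mid\lambda)$, it is convenient to normalize:

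$$
p_i=\mu_i/m\in(0,1),\qquad x_{i,t}=m\,c_{i,t}\in[0,1],\qquad V=m\mathcal V_T .
$$

The map $\lambda_i\mapsto p_i$ is a smooth bijection from $(0,\infty)$ to $(0,1)$ with positive derivative. Hence $p$ can serve as the parameter, and each $p_i$ has a continuous positive prior density on $(0,1)$. Let $P_u$ be the law of $K_{i,t}/m$ when its mean is $u$. Let $v(u)$ be its variance, with $v(0)=v(1)=0$.

The regret and the sup regret of a policy $\pi$ over the first $n$ rounds are

$$
R_n^\pi(p,x)=\mathbf E^\pi\sum_{t=1}^n\Big(\max_i p_ix_{i,t}-p_{i_t}x_{i_t,t}\Big),\qquad
S_n^\pi(p,V)=\sup_x R_n^\pi(p,x).
$$

The supremum is over sequences in $[0,1]^N$ with $\sum_{t=2}^n\|x_t-x_{t-1}\|_\infty\le V$, and $S_0^\pi=0$. The Bayesian sup regret and its optimal value are

$$
\mathcal R^\pi(\mathbb C_T,T)=\mathbf E_{\mathcal F}\,S_T^\pi(p,V),\qquad
\mathcal R^*(\mathbb C_T,T)=\inf_\pi\mathcal R^\pi(\mathbb C_T,T).
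$$

Policies in the infimum may know $\mathcal F$, $V$ and $T$. The arguments $(\mathbb C_T,T)$ are omitted below.

Write $p_{(1)}\ge\dots\ge p_{(N)}$ for the ordered means. The results involve

$$
\kappa=\frac{p_{(1)}+p_{(2)}}2,\qquad \Sigma=\sum_{k=2}^N v(p_{(k)}),\qquad
\bar\kappa=\mathbf E_{\mathcal F}\,\kappa,\qquad \bar\sigma=\mathbf E_{\mathcal F}\sqrt\Sigma .
$$

Note that $\kappa\le1$ and $\Sigma\le N/4$, and that $\Sigma$ omits the most attacked node.

Throughout, $e_i$ is the $i$th unit vector and $a^+=\max\{a,0\}$. Given $p$, the successive normalized observations of node $i$ are regarded as the entries of an i.i.d. sequence with law $P_{p_i}$, independent across nodes. This does not change the law of the actions.

## 3 Lagged-Index algorithm

The algorithm begins with a short pilot phase, which estimates the variances and sets a tolerance $\varepsilon$. Afterwards it multiplies an optimistic estimate of each attack mean by the most recently revealed cost, and probes a node with the largest product.

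For $w,\varepsilon>0$ and observations $Y_1,Y_2,\dots\in[0,1]$ with running averages $\bar Y_n$, define the index

$$
U(n)=\begin{cases}1,&0\le n<1/w,\\ \bar Y_n+b(n),&n\ge1/w,\end{cases}
\qquad
b(n)=\varepsilon\left[\Big(\frac{6w}{n\varepsilon^2}\Big)^{3/4}-1\right]^+ . \tag{2}
$$

> **Algorithm 1: Lagged-Index (LI) algorithm**
>
> **Initialization:** $N$, $m$ and $T\ge N$. Set $z=(T/N)^{1/7}$ and $n_0=\lceil z^3\rceil$.
>
> 1. Probe every node $n_0$ times, stopping if the horizon is reached. Let $\tilde p_i$ be the average normalized observation of node $i$.
> 2. Set
> $$w_i=v(\tilde p_i)+\frac2z,\qquad W=\sum_{k=2}^N v(\tilde p_{(k)})+\frac Nz,\qquad \varepsilon=4\sqrt{W/T}.$$
> 3. Let $U_i(\cdot)$ be the index (2) with parameters $(w_i,\varepsilon)$, computed from the normalized observations of node $i$ made after the pilot phase.
> 4. At each remaining time $t$, let $n_{i,t}$ be the number of such observations so far, and probe
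> $$i_t\in\arg\max_i\ U_i(n_{i,t})\,x_{i,t-1}.$$

Ties are broken by the smallest node number. Three lemmas are needed before the main result. The first collects properties of the truncated Poisson family.

**Lemma 1.** *For every $m\ge1$:*

*(i) $|v(u)-v(u')|\le2|u-u'|$ on $[0,1]$;*

*(ii) $v(u)/u$ is nonincreasing on $(0,1)$;*

*(iii) the Fisher information $I(u)$ of the family $(P_u)$ satisfies $I(u)\le4/v(u)$.*

The second lemma gives the price of acting on costs that are one round old.

**Lemma 2.** *Let $x$ have variation at most $V$, let $i_1,\dots,i_T$ be any nodes, and put*

$$g_t=\max_i p_ix_{i,t-1}-p_{i_t}x_{i_t,t-1}.$$

*Then*

$$
\sum_{t=1}^T\Big(\max_i p_ix_{i,t}-p_{i_t}x_{i_t,t}\Big)\le1+\kappa V+\sum_{t=2}^Tg_t .
$$

The third lemma controls the errors of the index in both directions.

**Lemma 3.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $u$ and variance $\sigma^2$. The index (2) satisfies*

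$$
\mathbf E\sum_{n\ge0}\big(U(n)-u-\varepsilon\big)^+\le1+\frac1w+\frac{18w+\sigma^2/2}{\varepsilon}. \tag{3}
$$

*If $\sigma^2\le w$, then also*

$$
\mathbf E\sup_{n\ge0}\big(u-U(n)\big)^+\le2\varepsilon. \tag{4}
$$

**Theorem 1.** *Let $T\ge N\ge2$ and $V\ge0$. For every $p\in(0,1)^N$,*

$$
S_T^{\rm LI}(p,V)\le\kappa V+22\sqrt{\Sigma T}+49N^{4/7}T^{3/7}. \tag{5}
$$

*Consequently, for every prior,*

$$
\mathcal R^{\rm LI}\le\bar\kappa V+22\,\bar\sigma\sqrt T+49N^{4/7}T^{3/7}\le\bar\kappa V+60\sqrt{NT}. \tag{6}
$$

**Proof.** By Lemma 2, it suffices to bound the sum of the lagged gaps $g_t$. Each gap is split into an underestimation error and an overestimation error. These are bounded conditionally on the pilot phase and then averaged.

Fix $p$ and $x$, and label the nodes so that $p_1\ge p_2\ge\dots\ge p_N$. Write $v_i=v(p_i)$ and note that $Nz^3=N^{4/7}T^{3/7}$. The pilot phase has at most $Nn_0\le2Nz^3$ rounds, and $0\le g_t\le1$ in each. If $Nn_0\ge T$, then (5) is immediate, so assume $Nn_0<T$.

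*a) Separation of the lagged gap.* Define

$$
D_i=\sup_{n\ge0}\big(p_i-U_i(n)\big)^+,\qquad O_i=\sum_{n\ge0}\big(U_i(n)-p_i-\varepsilon\big)^+ .
$$

Let $j_t$ be a fixed maximizer of $p_jx_{j,t-1}$. It is not random. For $t>Nn_0$, with $i=i_t$ and $j=j_t$, the selection rule gives

$$
p_jx_{j,t-1}\le D_j+U_j(n_{j,t})x_{j,t-1}\le D_j+U_i(n_{i,t})x_{i,t-1}.
$$

Thus $g_t\le D_j+x_{i,t-1}(U_i(n_{i,t})-p_i)^+$.

If $i=1$ and $g_t>0$, then $p_1x_{1,t-1}<p_2$. Put $\rho_1=p_2/p_1$ and $\rho_i=1$ for $i\ge2$. In every case,

$$
g_t\le D_{j_t}+\varepsilon+\rho_{i_t}\big(U_{i_t}(n_{i_t,t})-p_{i_t}-\varepsilon\big)^+ .
$$

No pair $(i_t,n_{i_t,t})$ occurs twice, so

$$
\sum_{t>Nn_0}g_t\le\sum_{t>Nn_0}D_{j_t}+T\varepsilon+\sum_i\rho_iO_i. \tag{7}
$$

*b) Upper bound on underestimation.* Given the pilot phase, $w_i$ and $\varepsilon$ are constants and the later observations are i.i.d. By Lemma 1(i), $w_i<v_i$ implies $|\tilde p_i-p_i|>1/z$. By Hoeffding's inequality this has probability at most $2e^{-2n_0/z^2}\le2e^{-2z}$.

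Since $D_i\le1$, inequality (4) gives $\mathbf ED_i\le2\,\mathbf E\varepsilon+2e^{-2z}$ for every $i$. The nodes $j_t$ are deterministic, $T=Nz^7$, and $2z^4e^{-2z}\le32e^{-4}<0.6$. Therefore

$$
\mathbf E\sum_{t>Nn_0}D_{j_t}\le2T\,\mathbf E\varepsilon+0.6Nz^3. \tag{8}
$$

*c) Upper bound on overestimation.* Put $\zeta=N/z$ and $H=2\sum_i|\tilde p_i-p_i|$. Then $\mathbf EH\le N/\sqrt{n_0}\le\zeta$. Sorting two vectors does not increase their $\ell_1$ distance, so Lemma 1(i) yields

$$
|W-\zeta-\Sigma|\le H,\qquad \mathbf EW\le\Sigma+2\zeta. \tag{9}
$$

By Lemma 1(ii), $\rho_1v_1\le v_2$, and hence $\sum_i\rho_iv_i\le2\Sigma$. Moreover $w_i\le v_i+2|\tilde p_i-p_i|+2/z$. Together with (9), this gives

$$
\sum_i\rho_i\Big(18w_i+\frac{v_i}2\Big)\le37\Sigma+18H+36\zeta\le37W+55H .
$$

Since $1+1/w_i\le1+z/2\le1.5z^3$, inequality (3) gives

$$
\mathbf E\sum_i\rho_iO_i\le1.5Nz^3+\mathbf E\,\frac{37W+55H}{\varepsilon}. \tag{10}
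$$

*d) Upper bound on the regret.* Use $\varepsilon=4\sqrt{W/T}$, $W\ge\zeta$, Jensen's inequality and $\sqrt{T\zeta}=Nz^3$. This gives

$$
\mathbf E\Big[3T\varepsilon+\frac{37W+55H}\varepsilon\Big]
\le\frac{85}4\sqrt{T(\Sigma+2\zeta)}+\frac{55}4\sqrt{T\zeta}
\le22\sqrt{\Sigma T}+44Nz^3 .
$$

Adding the pilot rounds to (7), (8) and (10) yields

$$
\mathbf E\sum_{t=2}^Tg_t\le22\sqrt{\Sigma T}+48.1\,Nz^3. \tag{11}
$$

As $1\le Nz^3/2$, Lemma 2 proves (5). Averaging over the prior and using $\Sigma\le N/4$ and $N^{4/7}T^{3/7}\le\sqrt{NT}$ proves (6). ∎

**Remark 1.** The horizon need not be known. Restart the algorithm on epochs of lengths $N,2N,4N,\dots$, apply (11) in each epoch, and apply Lemma 2 once to the whole sequence. The first gap of an epoch is counted among its pilot rounds, and truncating the last epoch only removes nonnegative gaps. The last two terms of (5) grow by a factor of at most 6, and the term $\kappa V$ is unchanged.

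## 4 Optimality of the algorithm

This section gives two lower bounds. Section 4.1 fixes the prior and matches the first two terms of (6). Section 4.2 gives a bound that is uniform in $N$, $T$ and $V$. Both use the next lemma, which shows that the loss caused by variation adds to the loss caused by learning.

**Lemma 4.** *Let $T\ge2$, let $0\le n\le T/2$ be an integer, and let $V_0\ge0$ and $V\ge V_0+1$. For every policy $\pi$ and every $p$,*

$$
S_T^\pi(p,V)\ge S_n^\pi(p,V_0)+\min\Big\{\kappa V,\frac{p_{(2)}T}8\Big\}-V_0-4 .
$$

### 4.1 Optimality for every prior

Let $\alpha_*=\sum_i\alpha_i-\max_i\alpha_i$, which is positive.

**Theorem 2.** *Fix $N\ge2$, $m$ and a gamma prior $\mathcal F$. There are a constant $C$ and a sequence $\eta_T\to0$ such that, for every $T\ge2$, every $V\ge N$ and every policy $\pi$,*

$$
\mathcal R^\pi\ge\bar\kappa V+\Big(\frac1{32}-\eta_T\Big)\bar\sigma\sqrt T-CV\Big(\frac VT\Big)^{\alpha_*}. \tag{12}
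$$

**Proof.** In the first half of the horizon, each node in turn is placed in a near tie with the most attacked node. The resulting tests are analyzed by the hypercube method of Assouad (1983). The second half is handled by Lemma 4. Put $n=\lfloor T/2\rfloor$.

*a) Construction on a cube.* Let $\Omega\subset(0,1)^N$ be the open set of vectors with a unique largest coordinate. Fix a closed axis-parallel cube $B\subset\Omega$ of side $\ell$. The same coordinate is largest throughout $B$; label it 1. For $i\ge2$ set

$$
\underline v_i=\min_{p\in B}v(p_i)>0,\qquad \Sigma_B=\sum_{i\ge2}\underline v_i,\qquad n_i=\lfloor n\underline v_i/\Sigma_B\rfloor .
$$

Choose $\delta=\delta_n$ such that $\ell/(2\delta)$ is an integer and $\delta\sim\sqrt{\Sigma_B/(2n)}$ as $n\to\infty$.

Cut each side $i\ge2$ of $B$ into intervals of length $2\delta$. A uniform point $p$ of $B$ can then be written with

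$$
p_i=y_i+\delta\omega_i\qquad(i\ge2).
$$

Here $y_i$ is uniform on the union of the left halves of these intervals, and $\omega_i$ is uniform on $\{0,1\}$. These variables and $p_1$ are all independent.

Reserve consecutive blocks of $n_2,\dots,n_N$ rounds. In block $i$, use the cost vector

$$
x_t=e_i+\frac{y_i+\delta/2}{p_1}\,e_1\in[0,1]^N,
$$

and keep the last vector until time $n$. This sequence has variation at most $N-2$ and does not depend on $\omega$. Condition on $(p_1,y)$ in Step b).

*b) Reduction to testing.* In block $i$, node $i$ has mean reward $y_i+\delta\omega_i$, node 1 has mean reward $y_i+\delta/2$, and all other nodes have reward zero. Checking these three possibilities shows that the regret of a round in block $i$ is at least

$$
\frac\delta2\Big(\mathbf 1\{i_t\ne1,\ \omega_{i_t}=0\}+\mathbf 1\{\omega_i=1,\ i_t\ne i\}\Big).
$$

Let $G_i$ be the event that node $i$ is probed at least $n_i/2$ times over all the blocks. Summing over rounds, the regret is at least

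$$
\frac\delta4\sum_{i\ge2}n_i\Big((1-\omega_i)\mathbf 1_{G_i}+\omega_i\mathbf 1_{G_i^c}\Big). \tag{13}
$$

The event $G_i$ is determined by the policy's randomization, the observation sequences of the other nodes, and the first $\lceil n_i/2\rceil-1$ observations of node $i$.

The probabilities of $P_u$ are positive and smooth in $u$. Hence $\mathrm{KL}(P_u\|P_{u+\delta})=I(u)\delta^2/2+O(\delta^3)$ uniformly on compact subsets of $(0,1)$. Pinsker's inequality and Lemma 1(iii) now give

$$
\big|\Pr(G_i\mid\omega_i=0)-\Pr(G_i\mid\omega_i=1)\big|
\le\sqrt{\frac12\cdot\frac{n_i}2\cdot\frac{(2+o(1))\delta^2}{\underline v_i}}=\frac12+o(1).
$$

The error term is uniform in $(p_1,y)$ and in the policy. The expectation of (13) is therefore at least $(1-o(1))\delta n/16$, and so

$$
\frac1{|B|}\int_BS_n^\pi(p,N-2)\,dp\ge(1-o(1))\frac{\sqrt{\Sigma_BT}}{32}. \tag{14}
$$

*c) Integration over the prior.* Let $f$ be the prior density of $p$. Since $S_n^\pi\ge0$, inequality (14) shows that for every finite family of such cubes with disjoint interiors,

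$$
\liminf_{T\to\infty}\ \inf_\pi\frac{\mathbf E_{\mathcal F}S_n^\pi(p,N-2)}{\sqrt T}\ge\frac1{32}\sum_B|B|\Big(\min_Bf\Big)\sqrt{\Sigma_B}.
$$

The functions $f$ and $v$ are continuous, and $\Omega$ has full measure. So the supremum of the sum over such families is $\int f\sqrt\Sigma=\bar\sigma>0$. Lemma 4 with $V_0=N-2$ then gives

$$
\mathcal R^\pi\ge\mathbf E_{\mathcal F}\min\Big\{\kappa V,\frac{p_{(2)}T}8\Big\}+\Big(\frac1{32}-\eta_T\Big)\bar\sigma\sqrt T, \tag{15}
$$

where $\eta_T\to0$ does not depend on $\pi$ or $V$.

*d) Removal of the minimum.* Since $p_i\ge(1-e^{-\lambda_i})/m$, the inequality $p_i\le u\le1/(2m)$ implies $\lambda_i\le2mu$. The gamma density therefore gives $\Pr(p_i\le u)\le C_iu^{\alpha_i}$ for all $u\in(0,1]$, with suitable constants $C_i$.

The event $p_{(2)}\le u$ requires $N-1$ coordinates to be at most $u$. By independence and a union bound, $\Pr(p_{(2)}\le u)\le C'u^{\alpha_*}$. Taking $C'\ge1$ makes this valid for all $u>0$. Hence

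$$
\mathbf E_{\mathcal F}\Big(\kappa V-\frac{p_{(2)}T}8\Big)^+\le V\Pr\Big(p_{(2)}\le\frac{8V}T\Big)\le CV\Big(\frac VT\Big)^{\alpha_*}.
$$

Together with (15), this proves (12). ∎

The next statement follows at once from (6) and (12).

**Corollary 1.** *Fix $N\ge2$, $m$ and a gamma prior, and let $T\to\infty$.*

*(i) If $V/\sqrt T\to\infty$ and $V/T\to0$, then*

$$
\mathcal R^{\rm LI}\sim\mathcal R^*\sim\bar\kappa V=\frac{\mathbf E_{\mathcal F}[\mu_{(1)}+\mu_{(2)}]}2\,\mathcal V_T .
$$

*(ii) If $V\ge N$ and $V=o\big(T^{1-1/(2\alpha_*+2)}\big)$, then*

$$
\frac1{32}-o(1)\le\frac{\mathcal R^*-\bar\kappa V}{\bar\sigma\sqrt T}\le\frac{\mathcal R^{\rm LI}-\bar\kappa V}{\bar\sigma\sqrt T}\le22+o(1).
$$

### 4.2 Optimality for every network size

**Theorem 3.** *Fix $m$ and a compact set $\Theta\subset(0,\infty)^2$. There is $c>0$, depending only on $m$ and $\Theta$, such that for all $T\ge N\ge2$, all $0\le V\le T$ and all gamma priors with parameters $(\alpha_i,\beta_i)\in\Theta$,*

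$$
c\big(V+\sqrt{NT}\big)\le\mathcal R^*\le\mathcal R^{\rm LI}\le V+60\sqrt{NT}.
$$

**Proof.** The upper bound is (6). For the lower bound, constant costs are used to equalize the rewards of many nodes while hiding a small advantage at one of them. The testing step is that of Auer et al. (2002). A change of variables fits it to the given prior.

*a) Constants.* On $[1/4,3/4]$, the prior densities of all $p_i$ lie between positive constants $f_-$ and $f_+$. On the same interval, $\mathrm{KL}(P_u\|P_{u'})\le C_0(u-u')^2$. These constants depend only on $m$ and $\Theta$. Put

$$
J=[1/4,1/2],\qquad \gamma=f_-/4,\qquad \delta=\min\Big\{\frac14,\sqrt{\frac\gamma{32C_0}}\Big\}\sqrt{\frac NT},
$$

so that $\Pr(p_i\in J)\ge\gamma$.

*b) Change of variables.* For $y\in(0,1)^N$, let $x(y)$ be the constant cost sequence with coordinates $\min\{1,1/(4y_i)\}$. Whenever $p_j-\delta\in J$,

$$S_T^\pi(p,V)\ge R_T^\pi\big(p,x(p-\delta e_j)\big).$$

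Integrate over these $p$, substitute $p=y+\delta e_j$, and average over $j$. With $y$ distributed as $p$ is under the prior,

$$
\mathcal R^\pi\ge\frac{f_-}{f_+N}\,\mathbf E_y\sum_{j:\,y_j\in J}R_T^\pi\big(y+\delta e_j,x(y)\big). \tag{16}
$$

*c) Lower bound of order $\sqrt{NT}$.* Let $L$ be the number of coordinates of $y$ in $J$. It stochastically dominates a binomial variable with parameters $(N,\gamma)$. The probability that this binomial is at least $\max\{2,\gamma N/2\}$ is positive for each $N\ge2$ and tends to 1. It is therefore bounded below by some $c'>0$ depending only on $\gamma$.

Fix $y$ with $L\ge\max\{2,\gamma N/2\}$, and let $A_j$ be the number of probes of node $j$. With costs $x(y)$, write $\mathbf E_0$ and $\mathbf E_j$ for expectation under the means $y$ and $y+\delta e_j$. Since $\sum_jA_j=T$, at least $L/2$ of the nodes with $y_j\in J$ satisfy

$$
\mathbf E_0A_j\le\frac T{\lfloor L/2\rfloor+1}\le\min\Big\{\frac T2,\frac{4T}{\gamma N}\Big\}.
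$$

For each of them, the chain rule for relative entropy and Pinsker's inequality give

$$
\mathbf E_jA_j\le\mathbf E_0A_j+T\sqrt{\tfrac12C_0\delta^2\,\mathbf E_0A_j}\le\frac{3T}4 .
$$

Under the means $y+\delta e_j$, node $j$ has mean reward at least $1/4+\delta/2$, and every other node has mean reward at most $1/4$. The regret is thus at least $\delta T/8$. By (16),

$$
\mathcal R^\pi\ge\frac{f_-}{f_+}\cdot c'\cdot\frac\gamma4\cdot\frac{\delta T}8=c_1\sqrt{NT}.
$$

*d) Lower bound of order $V$.* For $1\le V\le T$, Lemma 4 with $n=V_0=0$ gives $S_T^\pi(p,V)\ge p_{(2)}V/8-4$. For $V<1$ this inequality is trivial. Since $\mathbf E_{\mathcal F}\,p_{(2)}\ge\gamma^2/4$ and $\mathcal R^\pi\ge2c_1$,

$$
\frac{\gamma^2V}{32}\le\mathcal R^\pi+4\le\Big(1+\frac2{c_1}\Big)\mathcal R^\pi .
$$

Combining this with Step c) completes the proof. ∎

**Remark 2.** Theorem 3 settles the comparison with (1) on the range $1\le V\le T$ assumed by Xu et al. (2021), for $T\ge N$.

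If $N^3=O(T(V\ln N)^2)$, then (6) is at most a constant multiple of (1). For fixed $N$ their ratio is $O\big((V/T)^{2/3}+(V^2T)^{-1/6}\big)$, which tends to zero for every sublinear budget. For example, $V=\sqrt T$ gives $T^{1/2}$ in place of $T^{5/6}$.

If $N^3/(T(V\ln N)^2)$ exceeds a sufficiently large constant, no policy satisfies (1). For example, take identical priors, $V=1$ and $T=N$. The optimal regret is at least $cN$, whereas (1) is $O(N^{2/3}(\ln N)^{1/3})$. Step c) of the proof in Xu et al. (2021) passes from a zero prior mean for each fixed cost sequence to a zero prior mean for the supremum over sequences. That step fails because the maximizing sequence depends on $\lambda$.

## 5 Applicability in smart grids

In the Elia grid data analyzed by Xu et al. (2021), the variation grows linearly in time. For $V=\nu T$ with $0<\nu\le1$, Theorems 1 and 2 give

$$
\bar\kappa\nu-C\nu^{1+\alpha_*}\le\liminf_{T\to\infty}\frac{\mathcal R^*}T\le\limsup_{T\to\infty}\frac{\mathcal R^{\rm LI}}T\le\bar\kappa\nu .
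$$

The optimal long-run loss per round is therefore of order $\nu$, rather than $\nu^{1/3}$. The algorithm attains it within a factor $1+O(\nu^{\alpha_*})$ as $\nu\to0$. For the two ten-node priors used in their simulations, $\mathrm{Gamma}(2,2)$ and $\mathrm{Gamma}(1,4)$, the exponent $\alpha_*$ equals 18 and 9.

Their regression for the 11-node grid has slope about $0.0265$ with $m=4$, so $\nu\approx0.106$. At this value, (1) allows a regret of about $6.9$ per round, which exceeds the trivial bound of 1. The long-run bound above is at most about $0.106$. This comparison concerns long horizons. The constants in the lower-order terms of (6) have not been optimized, and (6) is not informative for a single week of their data.

## 6 Concluding remarks

The optimal Bayesian sup regret of the adversarial MNB has order $V+\sqrt{NT}$. In the ranges of Corollary 1, each unit of variation costs the average of the two largest normalized attack means. The cost of learning is governed by the variances of all nodes except the most attacked one. One algorithm achieves both without knowing the budget or the prior.

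The exact constant in front of $\sqrt T$ remains open, as does the exact long-run regret when $V/T$ is a fixed positive number. Costs that react to past probes also call for a separate analysis, because Step b) of Theorem 1 uses that the sequence is fixed in advance.

## Appendix A. Proof of Lemma 1

Let $Z$ be Poisson with mean $\lambda$ and probabilities $\phi_k$. Put $K=\min\{Z,m\}$, $\mu=\mathbf EK$, $s=\operatorname{Var}K$, $Q=\Pr(Z<m)$ and $a=\mathbf E(Z\mid Z<m)$. Thus $u=\mu/m$ and $v=s/m^2$. For bounded $\psi$, direct summation gives

$$
\frac d{d\lambda}\mathbf E\psi(Z)=\mathbf E[\psi(Z+1)-\psi(Z)]=\frac1\lambda\mathbf E[(Z-\lambda)\psi(Z)]. \tag{A.1}
$$

**Step 1. Lipschitz bound.** By (A.1), $d\mu/d\lambda=Q$ and $d\,\mathbf EK^2/d\lambda=Q(2a+1)$. Hence

$$
ds/d\mu=1+2a-2\mu. \tag{A.2}
$$

As $0\le a\le\mu\le m$, it follows that $|v'(u)|=|ds/d\mu|/m\le2$. The bound $v(u)\le u(1-u)$ gives continuity at the endpoints. This proves (i).

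**Step 2. Monotonicity.** By (A.2), the inequality $\mu\,ds/d\mu\le s$ is equivalent to $2a\mu-\mu^2\le\mathbf E[K(K-1)]$. The variable $K(K-1)$ takes its largest value on $\{Z>m\}$, so

$$
\mathbf E[K(K-1)]\ge\mathbf E[Z(Z-1)\mid Z\le m]=\frac{\lambda^2\Pr(Z\le m-2)}{\Pr(Z\le m)}=a\,\mathbf E(Z\mid Z\le m)\ge a^2 .
$$

Since $a^2\ge2a\mu-\mu^2$, the ratio $s/\mu$ is nonincreasing. This proves (ii).

**Step 3. Two variance bounds.** Both $K$ and $Z-K$ are nondecreasing functions of $Z$, so their covariance is nonnegative. By (A.1),

$$s\le\operatorname{Cov}(Z,K)=\lambda Q.$$

Put $h=\phi_{m-1}/Q$. The ratio

$$\Pr(Z\le k)/\phi_k=\sum_{j=0}^kk(k-1)\cdots(k-j+1)\lambda^{-j}$$

is increasing in $k$. Thus, given $Z<m$, the positive integer $m-Z$ has hazard rate at least $h$ at every point of its support. It is stochastically dominated by a geometric variable with success probability $h$. Therefore

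$$s\le\mathbf E(m-K)^2\le2Q/h^2.$$

**Step 4. Fisher information.** The Fisher information of $K$ about $\lambda$ is

$$
\mathcal J=\lambda^{-2}\,\mathbf E[(\lambda-Z)^2;Z<m]+\frac{Q^2h^2}{1-Q},
$$

and $I(u)v(u)=\mathcal Js/Q^2$.

Apply (A.1) to $\psi(k)=\mathbf 1\{k<m\}$. It gives $\lambda-a=\lambda h$, and hence $\lambda-m+1\le\lambda h$. Applying it to $\psi(k)=(\lambda-k)\mathbf 1\{k<m\}$ then gives

$$
\mathbf E[(\lambda-Z)^2;Z<m]=\lambda Q\big(1-h+h(\lambda-m+1)\big)\le\lambda Q+\lambda^2Qh^2 .
$$

Thus $\mathcal J\le Q/\lambda+Qh^2/(1-Q)$. Step 3 yields $\mathcal Js/Q^2\le1+2/(1-Q)$, which is below 4 if $Q\le1/4$.

As $K$ is a function of $Z$, also $\mathcal J\le1/\lambda$. So $\mathcal Js/Q^2\le1/Q$, which is at most 4 if $Q\ge1/4$. This proves (iii). ∎

## Appendix B. Proof of Lemma 2

Label the nodes so that $p_1\ge p_2\ge\dots\ge p_N$. Put $M_t=\max_ip_ix_{i,t}$ and $d_t=x_{t-1}-x_t$. The sum to be bounded equals

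$$
M_T-p_{i_1}x_{i_1,1}+\sum_{t=2}^Tg_t+\sum_{t=2}^Tp_{i_t}d_{i_t,t}. \tag{B.1}
$$

Let $\theta=(p_1-p_2)/2$. For every $d\in\mathbb R^N$ and every $i$,

$$
p_id_i\le\kappa\|d\|_\infty+\theta d_1 .
$$

For $i=1$ this follows from $p_1-\theta=\kappa$. For $i\ge2$ it follows from $p_i+\theta\le\kappa$.

The terms $\theta d_{1,t}$ telescope, so the last sum in (B.1) is at most $\kappa V+\theta(1-x_{1,T})$. Finally,

$$
M_T+\theta(1-x_{1,T})\le\max\{p_1x_{1,T}+\theta(1-x_{1,T}),\ p_2+\theta\}\le p_1\le1 .
$$

Substitution in (B.1) proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Put $n_*=6w/\varepsilon^2$.

**Step 1. Overestimation.** Two classical results are used. Let $\Gamma_n$ be a random walk started at 0, with i.i.d. increments of mean $-\varepsilon<0$ and variance $\sigma^2$. The identity of Spitzer (1956) and the inequality of Kingman (1962) state, respectively, that

$$
\sum_{n\ge1}\frac{\mathbf E\,\Gamma_n^+}n=\mathbf E\sup_{n\ge0}\Gamma_n,\qquad \mathbf E\sup_{n\ge0}\Gamma_n\le\frac{\sigma^2}{2\varepsilon}.
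$$

With increments $Y_n-u-\varepsilon$, they give $\sum_{n\ge1}\mathbf E(\bar Y_n-u-\varepsilon)^+\le\sigma^2/(2\varepsilon)$.

The function $b$ is nonincreasing and vanishes beyond $n_*$. Hence

$$
\sum_{n\ge1}b(n)\le\int_0^{n_*}b(t)\,dt=3\varepsilon n_*=\frac{18w}\varepsilon .
$$

At most $1+1/w$ terms of (3) have $n<1/w$, and each is at most 1. Every other term is at most $b(n)+(\bar Y_n-u-\varepsilon)^+$. This proves (3).

**Step 2. A maximal inequality.** Assume $\sigma^2\le w$. For $n\ge1/w$,

$$
\mathbf E(\bar Y_n-u)^4\le\frac{\sigma^2}{n^3}+\frac{3\sigma^4}{n^2}\le\frac{4w^2}{n^2}.
$$

For $a>0$, let $\Xi(a)=\sup\{|\bar Y_n-u|:n\ge\max(a,1/w)\}$. The averages $\bar Y_n$ form a reverse martingale, so Doob's maximal inequality gives $\Pr(\Xi(a)>d)\le4w^2/(a^2d^4)$. Integrating this tail, for every $d>0$,

$$
\mathbf E(\Xi(a)-d)^+\le\frac{4w^2}{3a^2d^3}. \tag{C.1}
$$

**Step 3. Underestimation.** For $k\ge0$ put $a_k=2^{-k-1}n_*$ and $d_k=2^{3k/4}\varepsilon$. Given $n\ge1/w$, let $k$ be the smallest index with $n\ge a_k$. Then $b(n)+\varepsilon\ge d_k$. This is clear for $k=0$, and for $k\ge1$ it follows from $n<2^{-k}n_*$. Since $U(n)=1\ge u$ for $n<1/w$,

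$$
\sup_{n\ge0}(u-U(n))^+\le\varepsilon+\sum_{k\ge0}\big(\Xi(a_k)-d_k\big)^+ .
$$

By (C.1), the expectation of the sum is at most $\frac4{27}\varepsilon\sum_{k\ge0}2^{-k/4}<\varepsilon$. This proves (4). ∎

## Appendix D. Proof of Lemma 4

Label the nodes so that $p_1\ge p_2\ge\dots\ge p_N$. Put

$$
q=\frac{p_2}{p_1+p_2},\qquad s=q(1-q),\qquad r=qp_1=(1-q)p_2=2\kappa s\ge\frac{p_2}2,
$$

$$
n'=T-n-1,\qquad k=\Big\lfloor\tfrac12\min\{V-V_0-1,\ sn'\}\Big\rfloor .
$$

**Step 1. A random continuation.** Take any sequence $x_1,\dots,x_n$ with variation at most $V_0$, and set $x_{n+1}=e_1$. In each later round, draw $x_t$ afresh: it is $e_1$ with probability $q$ and $e_2$ otherwise. Once these draws have changed the cost vector $2k$ times, stop drawing and keep it constant.

The continuation is independent of the attacks and of the policy's randomization. Every realization has variation at most $V_0+1+2k\le V$.

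**Step 2. Regret of the continuation.** Whether a round has a fresh draw is determined by earlier draws. In such a round, given the past, the best node has expected reward $2r$, while the selected node has expected reward at most $r$.

Let $\tau$ be the number of draws needed for $2k$ changes on an unlimited horizon. Regret is nonnegative in all other rounds, so the continuation adds expected regret at least $r\,\mathbf E\min\{\tau,n'\}$.

Suppose $k\ge1$. The variable $\tau$ is a sum of $2k$ independent geometric variables, $k$ with success probability $q$ and $k$ with success probability $1-q$. Hence $\mathbf E\tau=k/s\le n'/2$ and $\operatorname{Var}\tau\le k/s^2$. Using $(\xi-a)^+\le\xi^2/(4a)$ for $a>0$,

$$
\mathbf E(\tau-n')^+\le\mathbf E(\tau-2\mathbf E\tau)^+\le\frac{\operatorname{Var}\tau}{4\,\mathbf E\tau}\le\frac1{4s}.
$$

The added regret is therefore at least $r(k-1/4)/s\ge2\kappa k-1/2$. This bound is trivial if $k=0$.

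**Step 3. Conclusion.** Since $\kappa\le1$, $\kappa s\ge p_2/4$ and $n'\ge T/2-1$,

$$
2\kappa k-\tfrac12\ge\min\{\kappa(V-V_0-1),\ \kappa sn'\}-\tfrac52\ge\min\Big\{\kappa V,\frac{p_2T}8\Big\}-V_0-4 .
$$

Some realization of the continuation does at least as well as the average. The continuation does not affect the regret of the first $n$ rounds. Taking the supremum over $x_1,\dots,x_n$ proves the lemma. ∎
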